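# Bayesian monotone function estimation under sequential designs with an unknown error scale

Claude

*Autonomous unpublished manuscript*

**Summary.** Shively, Sager and Walker showed that, in monotone regression with normal errors and independent design points, posterior consistency needs only a support condition on the prior. We determine how much of this survives when design points may depend on earlier responses, with accuracy measured at the design points. Maximum likelihood, on which their proof rests, can then be inconsistent. Nevertheless, for an error density that is known up to scale, the posterior is consistent for every design and every prior on non-decreasing functions satisfying a uniform support condition if and only if the density is not a Bernoulli convolution. Normal errors qualify and uniform errors do not.

For normal errors we also find the cost of sequential sampling. Let $\gamma_n=n^{-\alpha}$ with $0<\alpha<\frac12$. Prior mass $\exp(-n\gamma_n^2)$ on a uniform $\gamma_n$-neighbourhood of the truth guarantees a squared error of order $\gamma_n^{1/2}$, and an example shows that it guarantees no more. When the function and the scale are bounded, the minimax rate under the least favourable design is exactly $n^{-1/4}$, both for the squared error of the function and for the absolute error of the variance.

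*Keywords*: Bernoulli convolution; Isotonic regression; Minimax rate; Posterior consistency; Probabilistic bisection; Variance estimation

## 1. Introduction

The points at which a monotone function is observed are often chosen in the light of earlier observations. A retailer who is learning a demand curve sets this week's price after seeing last week's sales, and a clinician chooses a dose after seeing earlier responses. The rule that selects the points cancels from the likelihood, so the posterior distribution is computed as if they had been fixed in advance. Its sampling properties, however, may be quite different.

Shively *et al.* (2009), section 5, proved an unusually general result for independent design points and normal errors of unknown variance. The posterior is Hellinger consistent for every prior on continuous non-decreasing functions that has the truth in its Kullback–Leibler support. No sieve or tail condition is needed. Their proof follows Walker and Hjort (2001) and uses the fact that the maximized likelihood ratio grows subexponentially.

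We ask how far this result extends to sequential designs. The maximized likelihood ratio can now grow exponentially, yet for normal errors the posterior remains consistent under a uniform version of the support condition. The reason is that monotonicity effectively confines the function value at the next design point to two possibilities, and a normal density is not a mixture of two narrower normal densities. Theorem 1 shows that such a decomposition of the error density is the only obstruction to consistency.

A normal density is, however, very close to a mixture of this kind, and this limits the rate of convergence. For designs that do not depend on the responses, a bounded monotone function can be estimated with squared error $n^{-2/3}$ (Zhang, 2002), and the variance with error $n^{-1/2}$ (Meyer and Woodroofe, 2000). Theorem 2 shows that both rates become $n^{-1/4}$ under the least favourable sequential design. Theorems 3 and 4 identify the posterior rate that follows from prior mass alone.

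Posterior rates for monotone regression have been obtained by Chakraborty and Ghosal (2021) and Kim and Mak (2026), among others, for particular constructions and without feedback in the design. Block *et al.* (2024) analysed least squares with sequentially chosen covariates whose conditional distributions have bounded densities with respect to a fixed measure. We make no such assumption. Kotłowski *et al.* (2016) observed that bisection makes online prediction of a monotone function impossible. Our upper bounds instead use an idea from online list learning (Moran *et al.*, 2023). Hanneke *et al.* (2025) showed that monotone functions with $k+1$ values can be learned online with lists of size $k\geq2$, and lemma 1 below is a version of that observation. Our variance statistic is a trigonometric analogue of the moment criterion of Lindsay (1989). The exponent $\frac14$ also occurs for the variance of a two-component normal mixture with independent observations (Wu and Yang, 2020). Here the two components may change from one observation to the next, and the main work is to show that this costs nothing further, not even a logarithmic factor.

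Section 2 sets out the model and two elementary lemmas. Section 3 characterizes the error densities that give consistency. Sections 4 and 5 treat minimax rates and posterior rates for normal errors. Section 6 extends the consistency result to bounded additive market response models.

## 2. Monotone regression with a sequential design

### 2.1. The model

Let $\Theta$ be the set of right continuous non-decreasing real functions on $[0,1]$, with the $\sigma$-field generated by evaluations. We observe

$$y_i=\theta(x_i)+\sigma\varepsilon_i,\qquad i=1,2,\ldots,\tag{1}$$

where $\xi=(\theta,\sigma)\in\Theta\times(0,\infty)$ and the $\varepsilon_i$ are independent with a known density $p$. Write $p_{z,\sigma}(y)=\sigma^{-1}p\{(y-z)/\sigma\}$.

A *design* specifies each $x_i$ as a measurable function of $(U,y_1,\ldots,y_{i-1})$. Here $U$ is independent of the errors and its distribution does not involve $\xi$. Fixed and independent random designs are special cases. Let $\mathcal F_i$ be generated by $(U,y_1,\ldots,y_i)$. A sequence is *predictable* if its $i$th term is $\mathcal F_{i-1}$-measurable, as $x_i$ is.

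Let $\xi_0=(\theta_0,\sigma_0)$ be the true value, with probability $P_0$ and expectation $E_0$. For a prior $\Pi$ the posterior is $\Pi_n(A)=J_n(A)/I_n$, where

$$R_n(\xi)=\prod_{i=1}^n\frac{p_{\theta(x_i),\sigma}(y_i)}{p_{\theta_0(x_i),\sigma_0}(y_i)},\qquad J_n(A)=\int_AR_n\,d\Pi,\qquad I_n=\int R_n\,d\Pi .$$

A design need not explore the whole interval, so we measure errors at the design points. Put $\|f\|_n^2=n^{-1}\sum f(x_i)^2$ and

$$d_n(\xi,\xi_0)=\frac1n\sum_{i=1}^n\min\{1,\ |\theta(x_i)-\theta_0(x_i)|+|\sigma-\sigma_0|\}.$$

We say that $\Pi$ *supports* $\xi_0$ if for every $\eta>0$ there is a set $\mathcal B$ with $\Pi(\mathcal B)>0$ such that

$$\int p_{\theta_0(x),\sigma_0}\log^2\left(\frac{p_{\theta_0(x),\sigma_0}}{p_{\theta(x),\sigma}}\right)\leq\eta^2\qquad\text{for all }\xi\in\mathcal B,\ x\in[0,1].\tag{2}$$

The condition is uniform in $x$ because there is no design distribution over which to average. For normal errors it holds when $\Pi$ charges every uniform neighbourhood of $\xi_0$. Thus the Wiener process prior of Shively *et al.* (2009) supports every $\xi_0$ with $\theta_0$ continuous and $\sigma_0$ in the range of their prior for $\sigma$.

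### 2.2. Failure of maximum likelihood

Consider the following *sign design*. Start with the interval $[0,1]$ and always observe at the midpoint of the current interval. Retain the left half if the response is positive, and the right half otherwise. After $n$ steps, an interval of length $2^{-n}$ has all the positive responses on its right and all the others on its left.

Let the errors be standard normal and let $\xi_0=(0,1)$. Some continuous non-decreasing function then satisfies $\theta(x_i)=(2/\pi)^{1/2}\operatorname{sgn}(y_i)$ for all $i\leq n$. Its mean squared residual tends to $1-2/\pi$. Hence the maximum likelihood estimator of $\sigma^2$ is inconsistent, and

$$\liminf_n n^{-1}\log\sup_\xi R_n(\xi)\geq-\tfrac12\log(1-2/\pi)>0\qquad\text{almost surely.}$$

Condition (6) of Shively *et al.* (2009) therefore does not extend to sequential designs.

### 2.3. Two possible values at each design point

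Let $\mathcal L$ be a totally ordered set of $K$ levels. A *record* is a map $r:\mathcal L\to\{1,\ldots,n,\infty\}$, so there are $(n+1)^K$ records. For $i\leq n$ define

$$u_i^r=\max\{z:r(z)\leq i,\ x_{r(z)}\leq x_i\},\qquad v_i^r=\min\{z:r(z)\leq i,\ x_{r(z)}\geq x_i\}.$$

An empty maximum is the lowest level and an empty minimum is the highest. For fixed $r$ both sequences are predictable.

*Lemma 1.* Let $g:[0,1]\to\mathcal L$ be non-decreasing. Let $r_g(z)$ be the first $i\leq n$ with $g(x_i)=z$, or $\infty$ if there is none. Then $g(x_i)\in\{u_i^{r_g},v_i^{r_g}\}$ for all $i\leq n$. For fixed $g$ these two sequences are predictable.

*Proof.* Monotonicity gives $u_i^{r_g}\leq g(x_i)\leq v_i^{r_g}$. Let $j=r_g\{g(x_i)\}$, so that $j\leq i$. If $x_j\leq x_i$ the first inequality is an equality, and otherwise the second is. Both quantities involve only first visits up to time $i$, which are determined by $x_1,\ldots,x_i$. ∎

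### 2.4. A design that keeps both values possible

The next lemma is the probabilistic bisection of Horstein (1963). That this scheme produces independent outputs is familiar in feedback communication (Shayevitz and Feder, 2011).

*Lemma 2.* Fix $u<v$, $0<q<1$, $\sigma>0$ and a closed interval $D\subset[0,1]$ of length $|D|>0$. Let $\theta_t(x)$ equal $u$ for $x<t$ and $v$ for $x\geq t$, and let $m=(1-q)p_{u,\sigma}+qp_{v,\sigma}$. There is a design with values in $D$ such that, for all $n$ and all responses,

$$\frac1{|D|}\int_D\prod_{i=1}^np_{\theta_t(x_i),\sigma}(y_i)\,dt=\prod_{i=1}^nm(y_i).$$

*Proof.* Let $w_i(t)$ be the product of the first $i$ factors, with $w_0=1$. Take $x_i$ to be the least point of $D$ that has a fraction $q$ of $\int_Dw_{i-1}$ on its left. Then $\int_Dw_i=m(y_i)\int_Dw_{i-1}$. ∎

Risk bounds that are obtained from these steps also apply to smooth functions. Let $\theta_{t,h}$ be infinitely differentiable, non-decreasing and equal to $\theta_t$ outside $(t-h,t)$. Run the experiments for $\theta_t$ and $\theta_{t,h}$ with the same errors. Their first $n$ observations and function values agree unless a design point of the first experiment falls in $(t-h,t)$. This event decreases to the empty set as $h\downarrow0$. Thus, for any non-negative loss that depends on $\theta$ only through its values at the design points,

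$$\liminf_{h\downarrow0}\operatorname{risk}(\theta_{t,h},\sigma)\geq\operatorname{risk}(\theta_t,\sigma).\tag{3}$$

These smooth functions do not have a common Lipschitz constant.

## 3. Consistency of the posterior distribution

### 3.1. Class of error densities

Let $\varepsilon$ have density $p$, and consider the equation

$$\varepsilon\overset{d}{=}Z+\lambda\varepsilon,\qquad\lambda>0,\quad Z\text{ independent of }\varepsilon.\tag{4}$$

We call $p$ a *Bernoulli convolution* if equation (4) has a solution in which $Z$ takes exactly two values, not necessarily with equal probabilities. We say that $p$ has *property* $\mathrm P_k$ if the only solution in which $Z$ takes at most $k$ values is $Z=0$, $\lambda=1$.

Equation (4) gives $|\hat p(t)|\leq|\hat p(\lambda t)|$ for the characteristic function. Iteration and the Riemann–Lebesgue lemma exclude $\lambda>1$, and $\lambda=1$ forces $Z=0$. If $Z$ is constant the inequality is an equality, and $\lambda<1$ is excluded in the same way. Hence $\mathrm P_2$ holds precisely when $p$ is not a Bernoulli convolution.

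A Bernoulli convolution is therefore the law of $\sum_{j\geq0}\lambda^jZ_j$, with $\lambda<1$ and the $Z_j$ independent copies of $Z$. In particular it has compact support. With equal probabilities, $\lambda=\frac12$ gives a uniform law, and $\lambda=2^{-1/k}$ gives a convolution of $k$ uniform laws. Almost every $\lambda\in(\frac12,1)$ gives a density (Solomyak, 1995). The normal density has $\mathrm P_k$ for every $k$, because equation (4) forces $Z$ to be normal or constant.

*Theorem 1.*

(a) Suppose that $p$ is not a Bernoulli convolution. For every design, every prior that supports $\xi_0$ and every $\eta>0$,
$$\Pi_n\{\xi:d_n(\xi,\xi_0)>\eta\}\to0\qquad\text{almost surely }[P_0].$$

(b) Suppose that $p$ is a Bernoulli convolution, with ratio $\lambda$ and values $u<v$. There are a design and a prior with mass $\frac12$ at $\xi_0=(0,1)$ such that $\Pi_n(\sigma=\lambda)=\frac12$ almost surely for every $n$. Under this design no estimator of $\sigma$ is consistent uniformly over $\sigma\in\{\lambda,1\}$ and the smooth $\theta\in\Theta$ with $|\theta|\leq\max(|u|,|v|)$.

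The prior in part (b) uses step functions. For uniform errors, Section 3.3 also gives an inconsistent prior on continuous functions.

### 3.2. Proof of consistency

Call a set of real numbers *$\delta$-small* if it has diameter at most $\delta$ or is disjoint from $(-1/\delta,1/\delta)$.

*Lemma 3.* Suppose that $p$ has $\mathrm P_k$, and fix $\sigma_0,\eta>0$. There are $\delta,c\in(0,1)$ with the following property. Let $\mu$ be a probability measure on $\mathbb R\times(0,\infty)$ that is carried by $(A_1\cup\cdots\cup A_k)\times S$, where all $k+1$ sets are $\delta$-small. If $\mu\{(z,\sigma):|z|+|\sigma-\sigma_0|>\eta\}\geq\eta$, then

$$\int\left\{p_{0,\sigma_0}(y)\int p_{z,\sigma}(y)\,d\mu\right\}^{1/2}dy\leq1-c.$$

*Proof.* Otherwise there are such measures $\mu_j$, with $\delta_j\to0$, for which the integral tends to 1. Let $(Z_j,S_j)\sim\mu_j$ be independent of $\varepsilon$. Then $Z_j+S_j\varepsilon$ converges in law to $\sigma_0\varepsilon$.

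Since $\varepsilon$ has a density, $\sup_zP(|z+s\varepsilon|\leq T)\to0$ as $s\to\infty$ for every $T$. Thus $(S_j)$ is tight, and hence so is $(Z_j)$. Pass to a subsequence on which $(Z_j,S_j)$ converges in law to $(Z,S_\infty)$.

Given finitely many bounded intervals with disjoint closures, a $\delta_j$-small set meets at most one of them when $j$ is large. Consequently $Z$ has at most $k$ support points and $S_\infty$ is constant. Now $Z+S_\infty\varepsilon$ has the law of $\sigma_0\varepsilon$, which has a density, so $S_\infty>0$. Property $\mathrm P_k$ gives $Z=0$ and $S_\infty=\sigma_0$. This contradicts the assumption on $\mu_j$. ∎

To prove part (a) we combine lemma 1 with a weighted form of the square-root martingale of Walker (2004). Fix $\eta$ and take $\delta$ and $c$ from lemma 3 with $k=2$. Let $M=1/\delta+\sup|\theta_0|$. Partition the line into $K$ cells: two half-lines and intervals of length at most $\delta$ whose union is $[-M,M)$. We use the cells as levels.

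Let $b_i(\xi)$ be the indicator of $|\theta(x_i)-\theta_0(x_i)|+|\sigma-\sigma_0|>\eta$. Fix $n$, a record $r$ and a cell $S$. For $0\leq i\leq n$ define

$$L_i=\int 1(\sigma\in S)\,R_i(\xi)\prod_{j\leq i}\left[1\{\theta(x_j)\in u_j^r\cup v_j^r\}\exp\{2c\,b_j(\xi)\}\right]\Pi(d\xi).$$

These variables have finite means, and $L_0\leq1$.

Condition on $\mathcal F_{i-1}$. Let $\nu$ be the probability measure for $\xi$ that is obtained by normalizing the integrand of $L_{i-1}$. Weight $\nu$ by $1\{\theta(x_i)\in u_i^r\cup v_i^r\}\exp(2cb_i)$, and let $w$ be the resulting total mass. If $L_{i-1}=0$ or $w=0$ then $L_i=0$. Otherwise let $\mu$ be the law of $(\theta(x_i)-\theta_0(x_i),\sigma)$ under the normalized weighted measure, and let $\beta$ be the probability that $b_i=1$ under that measure.

Removing the exponential weight gives $w(1-\beta+\beta e^{-2c})\leq1$. By convexity, $w\leq e^{2c\beta}$. Therefore

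$$E_0(L_i^{1/2}\mid\mathcal F_{i-1})\leq L_{i-1}^{1/2}\,e^{c\beta}\int\left\{p_{0,\sigma_0}\int p_{z,\sigma}\,d\mu\right\}^{1/2}.$$

If $\beta<\eta$, the factor multiplying $L_{i-1}^{1/2}$ is at most $e^{c\eta}$. If $\beta\geq\eta$, lemma 3 bounds it by $e^c(1-c)\leq1$. It follows that $E_0L_n^{1/2}\leq e^{c\eta n}$.

If $d_n(\xi,\xi_0)>3\eta$ then $\sum b_i(\xi)>2\eta n$. By lemma 1, every $\xi$ satisfies all the restrictions in $L_n$ for at least one pair $(r,S)$. Hence

$$J_n(d_n>3\eta)\leq e^{-4c\eta n}\sum_{r,S}L_n,\qquad E_0\{J_n(d_n>3\eta)^{1/2}\}\leq K(n+1)^Ke^{-c\eta n}.$$

Markov's inequality and the Borel–Cantelli lemma give $J_n(d_n>3\eta)\leq e^{-c\eta n}$ for all large $n$, almost surely. No condition on the prior has yet been used.

For the denominator take $\mathcal B$ from condition (2), with an arbitrary $\eta'>0$ in place of $\eta$. Jensen's inequality gives

$$\log I_n\geq\log\Pi(\mathcal B)-\sum_{i=1}^nY_i,\qquad Y_i=\int\log\left\{\frac{p_{\theta_0(x_i),\sigma_0}(y_i)}{p_{\theta(x_i),\sigma}(y_i)}\right\}\Pi(d\xi\mid\mathcal B).\tag{5}$$

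Here $E_0(Y_i^2\mid\mathcal F_{i-1})\leq\eta'^2$. The strong law for martingales yields $\limsup n^{-1}\sum Y_i\leq\eta'$. Thus $\liminf n^{-1}\log I_n\geq0$ almost surely, and part (a) follows. ∎

### 3.3. Inconsistency for Bernoulli convolutions

For part (b) we construct a wrong component of the prior whose marginal distribution imitates the truth, a device that was used by Barron *et al.* (1999). We have $p=(1-q)p_{u,\lambda}+qp_{v,\lambda}$ almost everywhere, for some $0<q<1$. Use the design of lemma 2 with $D=[0,1]$ and $\sigma=\lambda$. Put mass $\frac12$ on $\xi_0$, and spread the rest over $(\theta_t,\lambda)$ with $t$ uniform. The two components give the data the same distribution, so their posterior odds always equal 1.

For the same reason, any estimator satisfies

$$P_0\{|\hat\sigma-1|\geq(1-\lambda)/2\}+\sup_tP_{\theta_t,\lambda}\{|\hat\sigma-\lambda|\geq(1-\lambda)/2\}\geq1.$$

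Inequality (3) completes the proof. ∎

*Example.* Let $p$ be uniform on $[-1,1]$, let $\xi_0=(0,1)$ and use the sign design. Give $\theta$ and $\sigma$ independent priors as follows. With probability $\frac12$ let $\sigma=\frac12$, and otherwise let it be uniform on $(1,2)$. With probability $\frac12$ let $\theta=0$. Otherwise let $\theta$ rise linearly from $-\frac12$ at $t-h$ to $\frac12$ at $t$ and be constant on either side. Here $t$ is uniform on $[0,1]$ and, independently, $\operatorname{pr}(h\leq2^{-k})=k^{-1/2}$ for $k\geq1$. This prior is carried by continuous functions, and the points $(0,\sigma)$ with $\sigma\downarrow1$ show that it supports $\xi_0$.

If $\sigma=\frac12$ and the ramp lies inside the retained interval, then $R_n=2^n$. Considering $h\leq2^{-n-1}$ gives $J_n(\sigma=\frac12)\geq(n+1)^{-1/2}/8$. In contrast, $R_n\leq\sigma^{-n}$ gives $J_n(\sigma>1)\leq1/(2n-2)$. Hence $\Pi_n(\sigma=\frac12)\to1$ almost surely, although $\sigma_0=1$.

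## 4. Minimax rates for normal errors

From now on $p$ is the standard normal density $\phi$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They never depend on $n$ or on the design.

### 4.1. A statistic for the variance

The function $\{1-\cos(z-u)\}\{1-\cos(z-v)\}$ is non-negative and vanishes at $z=u$ and $z=v$. Put $w=(u+v)/2$ and $b=(v-u)/2$. If $y\sim N(z,s)$, an unbiased estimator of this function is

$$H_s(y;u,v)=\tfrac12+\cos^2b-2e^{s/2}\cos b\,\cos(y-w)+\tfrac12e^{2s}\cos\{2(y-w)\}.$$

Fix an upper bound $V\geq1$ for $\sigma^2$. Constants in this subsection depend only on $V$. For $n^{-1/4}\leq\Delta\leq1$, put $\delta=\Delta^{1/2}/2$. Take as levels the points $-\Delta^{-1/4}+j\delta$, $j\geq0$, that do not exceed $\Delta^{-1/4}$. There are at most $5\Delta^{-3/4}$ of them. Define

$$T(s,\Delta)=\min_r\sum_{i=1}^nH_s(y_i;u_i^r,v_i^r).$$

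We say that $s$ is *$\Delta$-accepted* if it is a multiple of $\Delta$ in $[0,V+2]$ and $T(s,\Delta)\leq An\Delta^2$. Let $N$ be the number of $i\leq n$ with $|\theta(x_i)|>\Delta^{-1/4}$.

*Lemma 4.* There are constants $A$ and $B\geq V$ such that the following statements hold for every design, every $\theta\in\Theta$ and every $\sigma^2\leq V$.

(a) $P_\xi(N\leq4n\Delta^2\text{ and no }s\leq\sigma^2+2\Delta\text{ is }\Delta\text{-accepted})\leq\exp(-cn\Delta^4)$.

(b) For $t\geq B\Delta$, $P_\xi(\text{some }s\leq\sigma^2-t\text{ is }\Delta\text{-accepted})\leq C\exp(-cnt^4)$.

*Proof.* Put $d=\sigma^2-s$ and $\omega=z-w$. The identity $E\cos\{k(\omega+\sigma\varepsilon)\}=e^{-k^2\sigma^2/2}\cos(k\omega)$ shows that $G=EH_s(z+\sigma\varepsilon;u,v)$ is given by

$$G=(\cos b-e^{-d/2}\cos\omega)^2+\tfrac12(1-e^{-d})^2+e^{-d}(1-e^{-d})\sin^2\omega.\tag{6}$$

For part (a), choose a multiple $s$ of $\Delta$ with $-2\Delta\leq d\leq-\Delta$. Suppose that $z$ is within $\delta$ of $u$ or $v$. Then $b$ is within $\delta$ of $-\omega$ or $\omega$, so

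$$|\cos b-\cos\omega|\leq\delta|\sin\omega|+\delta^2/2.$$

The first term in equation (6) is thus at most $3\delta^2\sin^2\omega+C\Delta^2$. The last term is at most $-\Delta\sin^2\omega$. Since $3\delta^2\leq\Delta$, we obtain $G\leq C\Delta^2$. This cancellation allows the levels to be spaced at order $\Delta^{1/2}$ rather than $\Delta$, and so avoids a logarithmic loss in part (b).

Let $g$ be $\theta$ truncated at $\pm\Delta^{-1/4}$ and rounded down to a level, and use the record $r_g$. By lemma 1 and the boundedness of $H_s$, the conditional means of the summands total at most $C(n\Delta^2+N)$. What remains is a martingale with bounded increments. By the Azuma–Hoeffding inequality it exceeds $n\Delta^2$ with probability at most $\exp(-cn\Delta^4)$. This proves part (a) for a sufficiently large $A$.

For part (b), fix $s\geq0$ with $d\geq B\Delta$, and set

$$\rho^2=\sin^2\{(z-u)/2\}+\sin^2\{(z-v)/2\}=1-\cos\omega\cos b.$$

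Since $\rho^2=\sin^2\omega+\cos\omega(\cos\omega-\cos b)$, we have

$$\rho^2\leq\sin^2\omega+|\cos b-e^{-d/2}\cos\omega|+d/2.$$

Multiply by $d$ and use $2d|x|\leq d^2+x^2$. As $d\leq V$, comparison with equation (6) gives a constant $c_0>0$ such that

$$G\geq c_0(d^2+d\rho^2).\tag{7}$$

Also, $H_s$ is Lipschitz and $2\pi$-periodic in each of $u$ and $v$, uniformly in $y$. Hence

$$|H_s(y;u,v)-H_s(y;z,z)|\leq C\rho.\tag{8}$$

Fix a record $r$, and apply these bounds with $z_i=\theta(x_i)$, $u_i^r$ and $v_i^r$. We obtain

$$\sum_iH_s(y_i;u_i^r,v_i^r)\geq c_0nd^2+M+\Big(M^r+c_0d\sum_i\rho_i^2\Big).$$

Here $M$ is the sum of the conditionally centred variables $H_s(y_i;z_i,z_i)$, and $M^r$ is the corresponding sum for the differences in inequality (8).

The martingale $M$ does not depend on $r$, and $P_\xi(M\leq-c_0nd^2/4)\leq\exp(-cnd^4)$. The increments of $M^r$ are bounded by predictable quantities $C_1\rho_i$. Hoeffding's lemma gives

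$$E_\xi\exp\Big(-\kappa M^r-\tfrac12\kappa^2C_1^2\sum_i\rho_i^2\Big)\leq1.$$

Taking $\kappa=2c_0d/C_1^2$, we find a constant $c_1>0$ such that

$$P_\xi\Big(M^r+c_0d\sum_i\rho_i^2\leq-c_0nd^2/4\Big)\leq\exp(-c_1nd^3).$$

The logarithm of the number of records is at most

$$5\Delta^{-3/4}\log(n+1)\leq5\Delta^3n^{15/16}\log(n+1)\leq Cn\Delta^3.$$

Choose $B$ so large that this is at most $c_1nd^3/2$ and that $c_0B^2/2>A$. A union bound over records shows that $T(s,\Delta)\geq c_0nd^2/2>An\Delta^2$, except with probability at most $2\exp(-cnd^4)$.

Finally we sum over $s$. Its successive values have $d\geq t+j\Delta$, $j=0,1,\ldots$, so that $nd^4\geq nt^4+j^4$. This proves part (b). ∎

### 4.2. Matching upper and lower bounds

*Theorem 2.* Let the errors be normal, and let $\Xi=\{(\theta,\sigma):\theta\in\Theta,\ |\theta|\leq1,\ \frac12\leq\sigma\leq2\}$.

(a) There are estimators, which do not require knowledge of the design rule, such that for every design, every $\xi\in\Xi$ and every $t>0$
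$$P_\xi(|\hat\sigma^2-\sigma^2|>t)\leq C\exp(-cnt^4),$$
and
$$E_\xi|\hat\sigma^2-\sigma^2|+E_\xi\|\hat\theta-\theta\|_n^2\leq Cn^{-1/4}.$$

(b) For each $n$ there is a design under which all estimators satisfy
$$\sup_\Xi E_\xi|\hat\sigma^2-\sigma^2|\geq cn^{-1/4},\qquad\sup_\Xi E_\xi\|\hat\theta-\theta\|_n^2\geq cn^{-1/4}.$$
These bounds remain true if $\theta$ is required to be infinitely differentiable.

*Proof of part (a).* Take $V=4$, and consider those $\Delta_k=2^kn^{-1/4}$, $k\geq0$, that do not exceed 1. Let $\hat\sigma^2$ be the least of $V$ and all the numbers $s+B\Delta_k$ for which $s$ is $\Delta_k$-accepted. By lemma 4(b),

$$P_\xi(\hat\sigma^2\leq\sigma^2-t)\leq\sum_kC\exp\{-cn(t+B\Delta_k)^4\}\leq C\exp(-cnt^4).$$

For the upper tail it suffices to consider $(B+2)n^{-1/4}\leq t\leq V$. Take the largest $\Delta_k\leq t/(B+2)$. Since $N=0$, lemma 4(a) gives $\hat\sigma^2\leq\sigma^2+(B+2)\Delta_k\leq\sigma^2+t$, except with probability at most $\exp(-cnt^4)$. Integrating the tails bounds the risk of $\hat\sigma^2$. The estimator $\hat\theta$ is constructed in Appendix A. ∎

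These estimators serve to establish the rate, and we make no claim about their computational cost. For the lower bound we need one calculation.

*Lemma 5.* For $0<a\leq\frac12$, let $\sigma_a^2=1-a^2$, $m_a=\frac12(p_{-a,\sigma_a}+p_{a,\sigma_a})$ and $\ell=\log(m_a/\phi)$. Then

$$0\leq-E\ell(\varepsilon)\leq E\ell(\varepsilon)^2\leq Ca^8.$$

*Proof.* We have

$$\ell(y)=-\tfrac12\log(1-a^2)-\frac{a^2(y^2+1)}{2\sigma_a^2}+\log\cosh\left(\frac{ay}{\sigma_a^2}\right).$$

The bound $|\log\cosh x-x^2/2|\leq x^4/12$ gives $|\ell(y)|\leq Ca^4(1+y^4)$. The bound $\log\cosh x\leq|x|$ gives $\ell\leq-\frac12\log(1-a^2)+1/(2\sigma_a^2)<1$. Since $Ee^{\ell}=1$, it follows that $-E\ell=E(e^\ell-1-\ell)$ lies between 0 and $E\ell^2$. ∎

*Proof of theorem 2(b).* Use lemma 2 with $D=[0,1]$, $u=-a$, $v=a$, $q=\frac12$ and $\sigma=\sigma_a$. Under $(0,1)$ the responses are independent with density $\phi$. Under the uniform mixture of the $(\theta_t,\sigma_a)$ they are independent with density $m_a$. The design points are the same functions of the responses in both cases.

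Take $a$ to be a sufficiently small constant multiple of $n^{-1/8}$. By lemma 5 and Pinsker's inequality, the two error probabilities of any test between these distributions sum to at least $\frac12$. Apply this to the tests $\hat\sigma^2<1-a^2/2$ and $\|\hat\theta\|_n>a/2$. Since $\|\theta_t\|_n=a$ for all design points, the two maximum risks are at least $a^2/8$ and $a^2/16$ respectively. Inequality (3) gives the assertion about smooth functions. ∎

## 5. Rates of convergence of the posterior distribution

### 5.1. The rate that prior mass guarantees

Let $\gamma_n\to0$ and $n\gamma_n^2\to\infty$. The quantitative form of the support condition is

$$\Pi\Big\{\sup_x|\theta(x)-\theta_0(x)|\leq\gamma_n,\ |\sigma-\sigma_0|\leq\gamma_n\Big\}\geq\exp(-n\gamma_n^2)\qquad\text{for all large }n.\tag{9}$$

For a fixed design, known variance and uniformly bounded monotone functions, the theory of Ghosal and van der Vaart (2007) turns such a condition into a squared error of order $\gamma_n^2$, provided that $\gamma_n\geq n^{-1/3}$. We follow their testing approach, with a test that is built from lemma 4. The prior need not place any bound on $\theta$ or $\sigma$.

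*Theorem 3.* Let the errors be normal, and let $\Pi$ be any prior on $\Theta\times(0,\infty)$ that satisfies condition (9). There is a constant $M$, depending only on $\sigma_0$, such that uniformly over designs

$$E_0\,\Pi_n\big\{\|\theta-\theta_0\|_n^2+|\sigma^2-\sigma_0^2|>M\gamma_n^{1/2}\big\}\to0.$$

*Proof.* Constants may now depend on $\sigma_0$. Use inequality (5) with $\mathcal B$ equal to the set in condition (9). The conditional mean and second moment of $Y_i$ are at most $C\gamma_n^2$. By Chebyshev's inequality, $I_n\geq\exp(-C_2n\gamma_n^2)$ with probability tending to 1.

Put $V=\max(1,\sigma_0^2)$ and $\Delta=(M_0\gamma_n)^{1/2}$, where $M_0$ will be chosen later. Then $n\Delta^4\to\infty$, and $\Delta\leq\frac14$ for large $n$. Let $\mathcal E$ be the event on which

(i) $Q=n^{-1}\sum\{y_i-\theta_0(x_i)\}^2\leq\sigma_0^2+\Delta$,

(ii) at most $n\Delta^2$ responses have $|y_i|>\Delta^{-1/4}$, and

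(iii) no $s\leq\sigma_0^2-B\Delta$ is $\Delta$-accepted.

Then $P_0(\mathcal E)\to1$. For (i) this follows from Chebyshev's inequality, and for (iii) from lemma 4(b). For (ii) it follows from Markov's inequality, because $\theta_0$ is bounded and so $P_0(|y_i|>\Delta^{-1/4})=o(\Delta^2)$ uniformly in $i$ and in the design.

First consider $\xi$ with $\sigma^2\leq\sigma_0^2-(B+2)\Delta$. Whenever $|\theta(x_i)|>\Delta^{-1/4}$, the conditional $P_\xi$-probability that $|y_i|>\Delta^{-1/4}$ is at least $\frac12$. By the Azuma–Hoeffding inequality, (ii) and $N>4n\Delta^2$ occur together with probability at most $\exp(-cn\Delta^4)$. Condition (iii) and lemma 4(a) then give $P_\xi(\mathcal E)\leq2\exp(-cn\Delta^4)$.

Next consider $\sigma^2>\sigma_0^2-(B+2)\Delta$, and put $f=\theta-\theta_0$. The variable

$$\exp\Big\{-\sum f(x_i)\varepsilon_i/(2\sigma)-n\|f\|_n^2/(8\sigma^2)\Big\}$$

has $P_\xi$-mean 1. Hence

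$$\frac{2\sigma}n\sum f(x_i)\varepsilon_i\geq-\tfrac12\|f\|_n^2-\sigma^2\Delta,$$

except with probability at most $\exp(-n\Delta/4)$. Also $n^{-1}\sum\varepsilon_i^2\geq1-\Delta$, except with probability at most $\exp(-n\Delta^2/4)$. When both bounds and (i) hold,

$$\tfrac12\|f\|_n^2+\sigma^2(1-2\Delta)\leq Q\leq\sigma_0^2+\Delta.$$

With the lower bound on $\sigma^2$, this implies $\|f\|_n^2+|\sigma^2-\sigma_0^2|\leq C_3\Delta$.

Let $A_n$ be the random set of $\xi$ for which the last inequality fails. Fubini's theorem and the two cases give

$$E_0\{1_{\mathcal E}J_n(A_n)\}=\int P_\xi(\mathcal E,\ \xi\in A_n)\,\Pi(d\xi)\leq2\exp(-cM_0^2n\gamma_n^2).$$

Choose $M_0$ with $cM_0^2>C_2$, and divide by the lower bound for $I_n$. None of the bounds depends on the design. ∎

### 5.2. A prior for which the rate is attained

Theorem 3 gives only the fourth root of the usual rate. This loss is real, even for a fixed truth and a prior of the form considered by Shively *et al.* (2009).

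*Theorem 4.* Let the errors be normal, let $\xi_0=(0,1)$, and let $\gamma_n=n^{-\alpha}$ with $0<\alpha<\frac12$. There are a design and a prior, neither depending on $n$, such that condition (9) holds and, along a subsequence,

$$\Pi_n\big(\|\theta-\theta_0\|_n^2\geq c\gamma_n^{1/2}\big)\to1\qquad\text{in }P_0\text{-probability}.$$

Under this prior $\theta$ is continuous with values in $[-1,1]$, and $\sigma$ is independent of $\theta$ and uniform on $[\frac12,2]$.

*Proof.* We bound $I_n$ from below and then discard sets that contribute little to it, as in the lower bounds of Castillo (2008).

Write $\tau_n=n\gamma_n^2$. Choose $0=n_0<n_1<\cdots$ with $n_{k-1}+k=o(\tau_{n_k})$. Choose disjoint closed intervals $D_0,D_1,\ldots$ of positive length in $(0,1)$, ordered from left to right. Put $a_k=c_2\gamma_{n_k}^{1/4}$, where $c_2\leq\frac12$ is a small constant. For observations $n_{k-1}<i\leq n_k$, which form block $k$, start the design of lemma 2 afresh in $D_k$. Use the values $\pm a_k$, with $q=\frac12$ and scale $\sigma_{a_k}$.

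Let $h_k=|D_k|\exp(-4n_k)$. For $t\in D_k$, let $f_{k,t}$ be a continuous piecewise linear non-decreasing function that equals $-1$ on the earlier intervals and 1 on the later intervals. On $D_k\setminus(t-h_k,t)$ let it agree with the step from $-a_k$ to $a_k$ at $t$.

For each $k\geq1$, assign prior mass $2^{-k-1}$ to the functions $f_{k,t}$, with $t$ uniform on $D_k$. Assign the remaining mass $\frac12$ to constants $b\in(0,1]$, with distribution function $\exp\{(1-b^{2-1/\alpha})/2\}$. The constants $b\leq\gamma_n$ then have prior mass $\frac12\exp\{(1-\tau_n)/2\}$, so condition (9) holds.

Now let $n=n_k$. With probability tending to 1, all $\theta$ and all $\sigma\geq\frac12$ satisfy

$$R_n(\theta,\sigma)\leq2^n\exp\Big(\sum y_i^2/2\Big)\leq e^{2n}.$$

Call $t\in D_k$ exceptional if some $x_i$, $i\leq n$, lies in $(t-h_k,t)$. Such $t$ occupy a fraction at most $ne^{-4n}$ of $D_k$. They therefore contribute at most $e^{-n}$ to $I_n$. The same bound holds if $f_{k,t}$ is replaced on $D_k$ by the exact step.

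The interval $[\sigma_{a_k},(1+1/n)\sigma_{a_k}]$ has prior probability at least $1/(2n)$. For $\sigma$ in this interval, the likelihood is at least $e^{-1}$ times its value at $\sigma_{a_k}$. Lemma 2 now gives

$$I_n\geq\frac{2^{-k-2}}{en}\prod_{i\leq n_{k-1}}\frac{p_{-1,\sigma_{a_k}}(y_i)}{\phi(y_i)}\prod_{n_{k-1}<i\leq n}\frac{m_{a_k}(y_i)}{\phi(y_i)}-e^{-n}.$$

The logarithm of the first product is $O_P(n_{k-1})=o_P(\tau_n)$. By lemma 5, the logarithm of the second has mean at least $-Cc_2^8\tau_n$ and variance at most $Cc_2^8\tau_n$. For sufficiently small $c_2$, therefore, $I_n\geq\exp(-\tau_n/32)$ with probability tending to 1.

It follows that the exceptional $t$ have vanishing posterior mass. So do the constants $b\leq\gamma_n$, because their expected contribution to $I_n$ equals their prior mass.

For constants $b>\gamma_n$, note that $|\bar y|\leq\gamma_n/4$ with probability tending to 1. On this event $\sum(y_i-b)^2\geq\sum y_i^2+\tau_n/2$, so

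$$R_n(b,\sigma)\leq R_n(0,\sigma)\exp(-\tau_n/16).$$

The average of $R_n(0,\sigma)$ over the prior for $\sigma$ has mean 1. Thus these constants also have vanishing posterior mass.

Every remaining function satisfies $|\theta(x_i)|\geq a_k$ throughout block $k$. For large $k$ it therefore has $\|\theta\|_n^2\geq a_k^2/2=c_2^2\gamma_n^{1/2}/2$. ∎

## 6. Application—sequential pricing

Shively *et al.* (2009) modelled log-sales by monotone functions of a product's own price and a competitor's price, together with linear terms. In such a market either price may react to past sales. Consider, more generally,

$$y_i=\theta_1(x_{1i})+\cdots+\theta_m(x_{mi})+\beta'z_i+\sigma\varepsilon_i.\tag{10}$$

Each $\theta_j$ is right continuous and monotone on $[0,1]$ in a specified direction. All the covariates are predictable, and $|z_i|\leq1$. The number $m$ and the dimension of $\beta$ are fixed. Define $d_n$ with the full regression function in place of $\theta$.

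*Corollary 1.* In model (10) with normal errors, suppose that the prior is carried by $\{\max_j\sup|\theta_j|\leq M,\ |\beta|\leq M\}$ for some $M<\infty$, and that it charges every uniform neighbourhood of the truth. Then $\Pi_n(d_n>\eta)\to0$ almost surely, for every $\eta>0$ and every design.

*Proof.* Take $\delta$ from lemma 3 with $k=2^m$. Partition $[-M,M]$ into intervals, and the range of $\beta$ into cells, all of diameter at most $\delta/(m+1)$. Fix one record for each component, one cell for $\beta$ and one $\delta$-small cell for $\sigma$. For a non-increasing component, the record refers to its negative.

Such a choice confines the regression function at time $i$ to $2^m$ predictable sets of diameter at most $\delta$. By lemma 1 every parameter is covered by some choice, and the number of choices is polynomial in $n$. These are the only properties of the covering that were used in Section 3.2, so the bound on $J_n$ follows as before. The bound on $I_n$ follows from inequality (5). ∎

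We have not determined the minimax rate for $m\geq2$.

## Appendix A

We construct the function estimator in theorem 2(a). Put $\delta=n^{-1/8}$, and let $\mathcal L$ consist of the points $-1+j\delta$ in $[-1,1]$. It has $K\leq3/\delta$ elements, and the sum set $\mathcal L+\mathcal L$ has fewer than $2K$.

A *code* is a pair $(r,\psi)$, where $r$ is a record for $\mathcal L+\mathcal L$ and $\psi$ maps $\mathcal L+\mathcal L$ to $\mathcal L$. The logarithm of the number of codes is at most $Cn^{1/8}\log(n+1)$. Each code determines

$$F=\{i\leq n:\psi(u_i^r)\neq\psi(v_i^r)\},\qquad w_i=\psi(u_i^r).$$

For non-decreasing $g:[0,1]\to\mathcal L$, define

$$\Gamma(g)=\max_{(r,\psi)}\left(\sum_{i\in F}\big[\{y_i-g(x_i)\}^2-\hat\sigma^2\big]+\sum_{i\notin F}\big[\hat\sigma^2-(y_i-w_i)^2+\tfrac12\{w_i-g(x_i)\}^2\big]\right).$$

Let $\hat\theta$ minimize $\Gamma$. Only finitely many vectors of fitted values are involved, and ties are broken in a fixed order.

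Let $g_0$ be the true function $\theta$ rounded down to $\mathcal L$. For each code, put $\tilde w_i=u_i^r-g_0(x_i)$ if $g_0(x_i)=\psi(u_i^r)$, and $\tilde w_i=v_i^r-g_0(x_i)$ otherwise. Let $W$ be the maximum of

$$\left|\sum_{i\in S}\big[(y_i-a_i)^2-\sigma^2-\{\theta(x_i)-a_i\}^2\big]\right|$$

over all codes and over the three choices $(S,a_i)=(F,g_0(x_i))$, $(F,\tilde w_i)$ and $(F^c,w_i)$.

In each case $1(i\in S)$ and $a_i$ are predictable, and $|a_i|\leq3$. The sum is thus a martingale with increments

$$1(i\in S)\big[2\sigma\{\theta(x_i)-a_i\}\varepsilon_i+\sigma^2(\varepsilon_i^2-1)\big].$$

Their conditional moment generating functions are at most $\exp(C\kappa^2)$ for $|\kappa|\leq c$. Bounding the maximum of the exponentials by their sum, and taking $\kappa=cn^{-1/4}$, gives

$$E_\xi W\leq\kappa^{-1}\{Cn^{1/8}\log(n+1)+Cn\kappa^2\}\leq Cn^{3/4}.$$

Put $W^*=2W+n|\hat\sigma^2-\sigma^2|$. By the variance bound that was proved in Section 4.2, $E_\xi W^*\leq Cn^{3/4}$. Since $\frac12\{w_i-g_0(x_i)\}^2\leq\{w_i-\theta(x_i)\}^2+\delta^2$, we have

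$$\Gamma(g_0)\leq n\delta^2+W^*.\tag{11}$$

Now take any candidate $g$, and put $h=g+g_0$. Both summands are non-decreasing, so $h(x)=h(x')$ implies $g_0(x)=g_0(x')$. Hence $g_0=\psi\circ h$ for some $\psi$. Use the code $(r_h,\psi)$. Lemma 1 gives $h(x_i)\in\{u_i^{r_h},v_i^{r_h}\}$.

For $i\in F$, the value $g_0(x_i)$ identifies which of the two levels occurs, so $\tilde w_i=g(x_i)$. For $i\notin F$, both levels have the same image under $\psi$, so $w_i=g_0(x_i)$. Consequently

$$\begin{aligned}\Gamma(g)&\geq\sum_{i\in F}\{\theta(x_i)-g(x_i)\}^2+\sum_{i\notin F}\big[\tfrac12\{g_0(x_i)-g(x_i)\}^2-\delta^2\big]-W^*\\&\geq\tfrac14n\|g-\theta\|_n^2-\tfrac32n\delta^2-W^*.\end{aligned}$$

Apply this to $g=\hat\theta$, and use $\Gamma(\hat\theta)\leq\Gamma(g_0)$ with inequality (11). We obtain $\|\hat\theta-\theta\|_n^2\leq10\delta^2+8W^*/n$, whose expectation is at most $Cn^{-1/4}$. ∎

## References

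Barron, A., Schervish, M. J. and Wasserman, L. (1999) The consistency of posterior distributions in nonparametric problems. *Ann. Statist.*, **27**, 536–561.

Block, A., Rakhlin, A. and Shetty, A. (2024) On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987.

Castillo, I. (2008) Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Statist.*, **2**, 1281–1299.

Chakraborty, M. and Ghosal, S. (2021) Convergence rates for Bayesian estimation and testing in monotone regression. *Electron. J. Statist.*, **15**, 3478–3503.

Ghosal, S. and van der Vaart, A. (2007) Convergence rates of posterior distributions for noniid observations. *Ann. Statist.*, **35**, 192–223.

Hanneke, S., Moran, S., Schefler, H. and Tsubari, I. (2025) Private list learnability vs. online list learnability. arXiv:2506.12856.

Horstein, M. (1963) Sequential transmission using noiseless feedback. *IEEE Trans. Inform. Theory*, **9**, 136–143.

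Kim, J. and Mak, S. (2026) Isotonic surrogate modeling for computer experiments with many input variables. arXiv:2609.35354.

Kotłowski, W., Koolen, W. M. and Malek, A. (2016) Online isotonic regression. arXiv:1603.04190.

Lindsay, B. G. (1989) Moment matrices: applications in mixtures. *Ann. Statist.*, **17**, 722–740.

Meyer, M. and Woodroofe, M. (2000) On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, **28**, 1083–1104.

Moran, S., Sharon, O., Tsubari, I. and Yosebashvili, S. (2023) List online classification. arXiv:2303.15383.

Shayevitz, O. and Feder, M. (2011) Optimal feedback communication via posterior matching. *IEEE Trans. Inform. Theory*, **57**, 1186–1222.

Shively, T. S., Sager, T. W. and Walker, S. G. (2009) A Bayesian approach to non-parametric monotone function estimation. *J. R. Statist. Soc.* B, **71**, 159–175.

Solomyak, B. (1995) On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. Math.*, **142**, 611–625.

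Walker, S. (2004) New approaches to Bayesian consistency. *Ann. Statist.*, **32**, 2028–2043.

Walker, S. and Hjort, N. L. (2001) On Bayesian consistency. *J. R. Statist. Soc.* B, **63**, 811–821.

Wu, Y. and Yang, P. (2020) Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, **48**, 1981–2007.

Zhang, C.-H. (2002) Risk bounds in isotonic regression. *Ann. Statist.*, **30**, 528–555.
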